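\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Dtr}{\mathcal{D}_{Train}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Transformers Trade Attention Span for Training Data\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the test loss of a Transformer can approach the entropy of a finite-state Markov source. The rate is sharp up to absolute constants in the training length $n$, the attention span $k$, the number of states $S$, the vocabulary size and the mixing time $\tau$, for the worst state function and once $k$ and $\tau$ exceed constant multiples of the Markov order. For a binary vocabulary and $n\ge S\tau$ it equals $\frac{S\tau}{n\kappa}\log(1+\kappa)$, where $\kappa=\min\{k,\tau\}$. Predictors that look only at the current state cannot beat $S\tau/n$. A two-layer Transformer attains the optimal rate without knowing $\tau$.
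\end{abstract}

\section{Introduction}

Since \citet{Shannon1951}, a model of language has been judged by how close its log loss comes to the entropy of the text. Universal prediction asks how quickly this gap can be closed when the source is unknown \citep{MerhavF1998}. For the Transformer \citep{Vaswani2017}, the question was raised by \citet{Basu2023}. They view the network as a state function with $S$ values followed by a table of conditional frequencies. Their main theorem says that the test loss converges to a conditional entropy at rate $O(S/n)$, and that the limit stops improving once the attention span $k$ reaches the Markov order $l$. The rate comes from an approximate calculation in which the number of visits to each state is replaced by its mean.

Visits can be far from their mean. In a slowly mixing source they arrive in bursts, and a state that matters at test time may be absent from the training set \citep{HostMadsen2020}. \citet{Hao2018} avoid this by bounding transition probabilities from below. Without such a bound, \citet{ChenM2026} recently found the minimax risk of predicting from the current state. For binary labels and correlation time $\tau$ it is $\min\{1,S\tau/n\}$, so dependence costs a full factor $\tau$. They leave open the prediction from a longer test prefix, which is exactly what a Transformer with $k>l$ does.

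A longer prefix allows learning in context. Transformers can count continuations inside their window \citep{Rajaraman2024,Ekbote2025,Zhou2026}, and \citet{Han2023} give the optimal risk for Markov chains when the window is the only data. Combining training counts with window counts is the idea behind cache language models \citep{KuhnD1990}. \citet{BondaschiG2026} analyze such combined estimators asymptotically, for binary memoryless sources and binary chains with uniformly positive transitions. Burstiness and rare classes are also known to favor in-context over in-weight learning \citep{Chan2022,Chan2024}. To our knowledge, no earlier work determines how much training data a given span is worth under slow mixing.

We answer this question with matching finite-sample bounds. A span $k\le\tau$ lowers the cost of dependence from $\tau$ to $(\tau/k)\log k$. A span $k\ge\tau$ lowers it to $\log\tau$, and in the worst case this logarithm cannot be removed. The upper bound is attained by an explicit two-layer Transformer, and the lower bound holds for every predictor of span $k$. The rates of \citet{ChenM2026} and \citet{Han2023} appear as two extremes of one formula. Between them lie regimes where the training table alone and the window alone both have constant excess loss, while the excess loss of the Transformer tends to zero.

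\section{Definitions and Preliminaries}

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $\|Z\|_p=(\E|Z|^p)^{1/p}$.

\subsection{Finite-State Markov Processes (FSMPs)}

Let $\mathcal V=\{0,\dots,V-1\}$ with $V\ge2$, and let $g:\mathcal V^l\to\{1,\dots,S\}$. For a stationary ergodic sequence $(X_t)$ over $\mathcal V$, call $\xi_t=(X_{t-l+1},\dots,X_t)$ the \emph{context} and $s_t=g(\xi_t)$ the \emph{state}. The sequence is a \emph{source with state function $g$} if there are distributions $P_1,\dots,P_S$ with
\[
\Pp(X_{t+1}=a\mid X_t,X_{t-1},\dots)=P_{s_t}(a).
\]
We write $\pi_s=\Pp(s_t=s)$. No lower bound on $\pi_s$ or $P_s(a)$ is assumed.

The contexts form a Markov chain. Its mixing time $\tmix$ is the least $t\ge1$ such that, from every context of positive probability, the law after $t$ steps is within $1/4$ of stationarity in total variation. Throughout, $n$ is the training length and $\tau$ is an integer with
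\[
\min\{\tmix,n\}\le\tau\le n.
\]
In particular, $\tau=n$ places no restriction on the source.

Let $\rho(t)$ be the maximal correlation between a function of $(\xi_i)_{i\le0}$ and a function of $(\xi_i)_{i\ge t}$. It is nonincreasing and at most $1$. Our upper bounds use mixing only through
\begin{equation}\label{eq:rho}
\sum_{t=0}^{n-1}\rho(t)\le7\tau .
\end{equation}
This is trivial if $\tau=n$. Otherwise the worst-case total variation distance after $t$ steps is at most $2^{-\lfloor t/\tau\rfloor}$ \citep[Sec.~4.5]{LevinP2017}. That distance bounds the uniform mixing coefficient, and $\rho(t)$ is at most twice the square root of this coefficient \citep{Bradley2005}. Summing gives \eqref{eq:rho}.

\subsection{Transformers}

We use decoder-only Transformers whose input is a start token followed by $k$ tokens. Each layer consists of causal multi-head softmax attention and a position-wise ReLU network ($FFN$), both with residual connections. There is no layer normalization. Attention logits may include a bias depending on relative position, in the spirit of \citet{Shaw2018}. As in \citet{Basu2023}, an output projection maps the last hidden vector at a position to next-token probabilities.

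\section{Performance Limits of Transformers}

\subsection{Transformers as FSMPs with a cache}

In the FSMP view, the lower layers of a Transformer compute the state and the output layer looks up a distribution learned in training. This uses only the last $l$ tokens. When $k>l$, the window also contains $k-l$ earlier states together with the tokens that followed them. One more attention head can retrieve those that match the current state.

The network must then decide how much to trust what it retrieves. We let the start token compete for attention with weight equal to $V$ plus the number of times the current state was seen in training. A familiar state is then predicted mostly from the weights, and an unfamiliar state mostly from the window. The use of a start token as a pseudo-count appears in \citet{DAngelo2026}. Here the pseudo-count depends on the state and carries the training data.

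\subsection{Theoretical Limits}

\paragraph{Dataset} The training set $\Dtr$ is one stretch of $n+l$ tokens, giving the pairs $(s_t,X_{t+1})$ for $1\le t\le n$. Let $N_{s,a}$ count the pairs equal to $(s,a)$, and let $N_s=\sum_aN_{s,a}$. The test sequence $X'$ is an independent copy of the source, with states $s'_t$. As in \citet{Basu2023}, a sufficient state function is available to the learner.

\paragraph{Loss criterion} A \emph{span-$k$ predictor} $q$ is any map from the training set and $k$ tokens to a distribution on $\mathcal V$. Its test loss and excess loss are
\[
\mathcal L(q)=-\E\log q(X'_{k+1}\mid\Dtr,X'_1,\dots,X'_k),\qquad
\mathcal E(q)=\mathcal L(q)-H(X_{l+1}\mid X_1,\dots,X_l).
\]
By ergodicity, $\mathcal L(q)$ is the expected long-run loss on an infinite test text.

For $k\ge l$ put $K=k-l+1$. One pass of a Transformer gives forecasts $q_t$ of $X'_{t+1}$ at the $K$ positions $t=l,\dots,k$. We score all of them:
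\[
\overline{\mathcal E}=-\frac1K\sum_{t=l}^k\E\log q_t(X'_{t+1})-H(X_{l+1}\mid X_1,\dots,X_l).
\]
This is the excess loss when the test text is evaluated with stride $K$. Averaging the $K$ forecasts made from the last $l,\dots,k$ tokens yields a span-$k$ predictor with $\mathcal E\le\overline{\mathcal E}$, by stationarity and Jensen's inequality \citep[cf.][]{Han2023}. An upper bound on $\overline{\mathcal E}$ and a lower bound on $\mathcal E$ therefore apply to both criteria.

\paragraph{Bayesian estimator} The unsmoothed frequencies used by \citet{Basu2023} have infinite expected loss even on fair coin flips, since a count can vanish. We add one to each count and pool training and window:
\begin{equation}\label{eq:pooled}
q_t(a)=\frac{1+N_{s'_t,a}+C_{t,a}}{V+N_{s'_t}+\sum_{a'}C_{t,a'}},\qquad
C_{t,a}=\#\{l\le j<t:\ s'_j=s'_t,\ X'_{j+1}=a\}.
\end{equation}
This is the conditional add-one rule of \citet{BondaschiG2026}, applied to each state.

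\paragraph{The rate} Define
\[
\varphi(x)=\log\Big(1+\frac V{\max\{x,1\}}\Big),\qquad \Lambda(x)=\int_0^x\varphi(y)\,dy .
\]
Thus $\Lambda(x)/x\asymp\varphi(x)$ for $x\le V$, and $\Lambda(x)\asymp V\log(1+x/V)$ for $x\ge V$. Our rate is
\begin{equation}\label{eq:rate}
R(K)=\varphi\Big(\frac nS\Big)+\min\{1,u\}\,\frac{\Lambda(b)}{b},
\qquad u=\frac{S\tau}n,\qquad b=\frac{\min\{K,\tau\}}{\max\{1,u\}} .
\end{equation}

The first theorem shows that a Transformer achieves this rate. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:upper}
Let $g$ be any state function with $S$ states, and let $l\le k\le n$. There is a two-layer Transformer, with weights determined by $g$, $k$, $n$ and the training counts, such that every source with state function $g$ and $\min\{\tmix,n\}\le\tau\le n$ satisfies
\[
\overline{\mathcal E}\lesssim R(k-l+1).
\]
The rule \eqref{eq:pooled} obeys the same bound. Neither depends on $\tau$.
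\end{theorem}

The analysis of \eqref{eq:pooled} also covers separate labels $Y_t\sim P_{s_t}$, as in \citet{Basu2023}, when earlier labels are shown in the window. For $k=l$ no such labels are needed.

The second theorem shows that no architecture and no training method can improve the rate.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. For all $V\ge2$, $S\ge12$ and $l\ge13\log_2S$, there is a state function $g$ with at most $S$ states such that, whenever $l\le k\le n$ and $C_0l\le\tau\le n$,
\[
\inf_q\ \sup\ \mathcal E(q)\gtrsim R(k).
\]
The infimum is over all span-$k$ predictors, and the supremum is over sources with state function $g$ and $\tmix\le\tau$. If $q$ may use the window only through the current state, the lower bound increases to $R(1)$.
\end{theorem}

For $k\ge2l$ we have $R(k-l+1)\le2R(k)$. In this range the minimax excess loss in Theorem~\ref{thm:lower} is therefore of order exactly $R(k)$.

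The theorem of \citet{Basu2023} also treats $l>k$, where the available state need not summarize the past. The next result gives a rigorous finite-sample form of that case.

\begin{proposition}\label{prop:short}
Let $n\ge2$ and $k<l$, and let $\bar g:\mathcal V^k\to\{1,\dots,S\}$ be arbitrary. Form the counts with $\bar g$ and predict $q(a\mid s)=(N_{s,a}+\tau)/(N_s+V\tau)$. For every stationary process satisfying \eqref{eq:rho}, Markov or not,
\[
\mathcal L(q)-H\big(X_{k+1}\mid\bar g(X_1,\dots,X_k)\big)\lesssim\frac{SV\tau}n .
\]
\end{proposition}

\subsection{Understanding the limits}

The first term of \eqref{eq:rate} is the cost of estimating $S$ distributions from $n$ independent samples. The second is the cost of dependence. In the hard sources, a fraction of order $\min\{1,u\}$ of the test tokens falls in bursts whose states were missed in training. Each such state must be learned from about $b$ examples in the window, at an average cost of $\Lambda(b)/b$ per token. For fixed $V$ and $\tau$ the rate is $O(S/n)$, as stated by \citet{Basu2023}. Table~\ref{tab:rates} shows how the hidden factor depends on the span.

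\begin{table}[h]
\centering
\caption{Minimax excess loss for $V=2$ and $n\ge S\tau$, under the conditions of Theorem~\ref{thm:lower}.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Predictor & current state only & span $2l\le k\le\tau$ & span $\tau\le k\le n$\\
\midrule
Excess loss & $\dfrac Sn\,\tau$ & $\dfrac Sn\,\dfrac{\tau\log k}{k}$ & $\dfrac Sn\,\log\tau$\\
\bottomrule
\end{tabular}
\end{table}

Two known rates are extreme cases. For $K=1$ we get $\varphi(n/S)+\min\{1,S\tau/n\}\log(1+V)$, the single-trajectory rate in Theorem~4 of \citet{ChenM2026}. For $\tau=n$ the rate is of order $\Lambda(K/S)/(K/S)$ however large $n$ is, so training does not help in the worst case. With $S=V$ and $K\ge 2V^2$ this is the rate $(V^2/K)\log(K/V^2)$ of \citet{Han2023}.

Between the extremes, span and data multiply. For a binary vocabulary and $k\le\tau$, the effective sample size is $nk/\tau$ up to a logarithm, so doubling the span is worth about as much as doubling the training set. This can be far better than using either source of information alone. Take $V=2$, $S$ large, $l=\lceil13\log_2S\rceil$, $k=\tau=S$ and $n=S^2$. By Theorem~\ref{thm:lower}, every predictor that uses only the current state has worst-case excess loss bounded away from zero. So does every predictor that ignores the training set, by the same theorem with $n=\tau$. The Transformer has excess loss $O((\log S)/S)$.

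Theorem~\ref{thm:lower} concerns a worst-case state function, and particular state functions may allow faster rates. We do not claim matching bounds for general predictors when $k<2l$ or $\tau<C_0l$.

\section{Conclusion}

We found the minimax rate at which Transformers approach the entropy of a finite-state Markov source, including its dependence on span and mixing. Span beyond the Markov order leaves the limiting loss unchanged, but it reduces the cost of dependent training data from linear to logarithmic in the mixing time.

Our weights are set from counts, and the state function is given. It remains open whether gradient training reaches the same trade-off, and what the sharp rate is when the state function must also be learned.

\appendix
\section{Proofs}\label{sec:proofs}

We use the following facts without comment. The function $\varphi$ is nonincreasing, and $\varphi(cx)\ge\varphi(x)/c$ for $c\ge1$. The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$, $\Lambda(1)\ge1$ and $x\varphi(x)\le\Lambda(x)$. The digamma function $\psi$ is increasing, has $\psi(1)>-0.6$, and satisfies $\psi(w+1)=\psi(w)+1/w$ and
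\begin{equation}\label{eq:digamma}
\log w-\min\Big\{\frac1w,\ \frac1{2w}+\frac1{12w^2}\Big\}\le\psi(w)\le\log w-\frac1{2w}\qquad(w>0).
\end{equation}

\subsection{Upper bounds}

The first lemma squares the Chebyshev bound on a lower tail.

\begin{lemma}\label{lem:tail}
Assume \eqref{eq:rho}. Let $1\le r\le n$, and let $f_t=f(\xi_t,\dots,\xi_{t+r-1})\in[0,1]$ have mean $p>0$. Then
\[
\Pp\Big(\sum_{t=1}^{n-r+1}f_t\le\frac{np}{10}\Big)\lesssim\Big(\frac{r+\tau}{np}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Put $\epsilon=(r+\tau)/n$. The claim is trivial if $\epsilon>1/8$, so we may assume $r\le n/8$ and $n\ge16$. Let $m=\lfloor n/4\rfloor\ge n/5$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of the first $m$ and the last $m$ terms.

The covariance of $f_t$ and $f_{t+j}$ is at most $p$ for $0\le j<r$, and at most $p\rho(j-r+1)$ for $j\ge r$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}\Sigma_i\le2mp(r+7\tau).
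\end{equation}
By Chebyshev's inequality, $\eta:=\Pp(\Sigma_i\le mp/2)\lesssim\epsilon/p$.

The contexts that determine $\Sigma_1$ and those that determine $\Sigma_2$ are at distance at least $n-2r-2m+3\ge n/4$. By \eqref{eq:rho} and monotonicity, $\rho$ is at most $28\epsilon$ at that distance. The event in the lemma forces both sums to be at most $mp/2$. Its probability is therefore at most $\eta^2+28\epsilon\eta\lesssim(\epsilon/p)^2$.
\end{proof}

Fix a state $s$ with $\pi=\pi_s>0$, and write $P=P_s$ and $N=N_s$. Let $M$ be the number of visits to $s$ among $s'_l,\dots,s'_k$, so that $\E M=K\pi$. Put
\[
\delta=\frac{K+\tau}n,\qquad \alpha(x)=\E\min\Big\{1,\frac M{\max\{x,1\}}\Big\}\quad(x=0,1,\dots).
\]
The next lemma says that the window rarely contains a significant share of all visits to $s$, whatever the distribution of burst sizes.

\begin{lemma}\label{lem:share}
$\|\alpha(N)\|_{3/2}\lesssim\delta$.
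\end{lemma}

\begin{proof}
The function $\alpha$ is nonincreasing, tends to $0$, and has $\alpha(0)=\alpha(1)$. Let $10\delta\le y\le\alpha(1)$, and let $x\ge1$ be the largest integer with $\alpha(x)\ge y$. Let $M_t$ count the visits to $s$ among the training states $s_t,\dots,s_{t+K-1}$, and put $f_t=\min\{1,M_t/x\}$. Then $\E f_t=\alpha(x)$.

If $\alpha(N)\ge y$, then $N\le x$. Each visit lies in at most $K$ windows, so in that case
\[
\sum_{t=1}^{n-K+1}f_t\le\frac{KN}x\le K\le\frac{n\alpha(x)}{10}.
\]
Lemma~\ref{lem:tail} gives $\Pp(\alpha(N)\ge y)\lesssim(\delta/y)^2$. This bound is trivial for all other $y>0$, and integrating it proves the claim.
\end{proof}

The count $N$ may depend on the tokens emitted at $s$, so we need estimates that are uniform in the sample size. Following \citet{Billingsley1961}, give each state an independent i.i.d.\ stream with that state's distribution. Generate the training sequence from a stationary first context by reading, at each step, the next unused entry in the stream of the current state. Let $U_1,U_2,\dots$ be the stream of $s$. The training tokens emitted at $s$ are then $U_1,\dots,U_N$. Define
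\[
w_a(i)=1+\#\{j\le i:U_j=a\},\qquad
G_i=\sum_aP(a)\Big(\log\frac{(i+V)P(a)}{w_a(i)}+\frac1{w_a(i)}\Big)\ge0 .
\]

\begin{lemma}\label{lem:max}
For all real $x\ge0$ and $m\ge1$,
\[
\Big\|\sup_{i\ge x}G_i\Big\|_3\lesssim\varphi(x),\qquad
\Big\|\max_{i\le m}\,iG_i\Big\|_3\lesssim\Lambda(m).
\]
\end{lemma}

\begin{proof}
Let $Z_a=\sup_{i\ge0}(i+1)P(a)/w_a(i)$, which is zero if $P(a)=0$. Otherwise $Z_a=\sup_{j\ge1}P(a)T_j/j$, where $T_j$ is the index of the $j$th occurrence of $a$. The ratios $T_j/j$ are averages of i.i.d.\ geometric variables, so they form a reverse martingale. Doob's inequality gives $\|Z_a\|_6\le\frac65\|P(a)T_1\|_6\lesssim1$.

Since $\log z\le z-1$,
\[
G_i\le\log\frac{i+V}{i+1}+\sum_aP(a)Z_a\le\varphi(i)+\sum_aP(a)Z_a.
\]
This proves the first bound for $x\le V$, where $\varphi(x)\ge\log2$.

Now let $i\ge x>V$, and put $W=i+V$ and $D_a(i)=w_a(i)-1-iP(a)$. We use the inequality
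\begin{equation}\label{eq:chi}
\mu\log(\mu/w)-\mu+w\le(\mu-w)^2/w\qquad(\mu\ge0,\ w>0).
\end{equation}
With $\mu=WP(a)$ it bounds the logarithmic part of $G_i$ by
\[
\frac1W\sum_a\frac{(VP(a)-1-D_a(i))^2}{w_a(i)}
\le\frac3i\sum_a\frac{D_a(i)^2+V^2P(a)^2+1}{w_a(i)}.
\]
We also have $1/w_a(i)\le(1+Z_a)/(1+iP(a))$ and $P(a)/w_a(i)\le Z_a/i$. Together with $V\le i$, these give
\[
G_i\le\frac4i\sum_a(1+Z_a)\Big(\frac{D_a(i)^2}{1+iP(a)}+VP(a)+1\Big).
\]
The inequalities of Doob and Rosenthal give $\|\max_{i<2y}D_a(i)^2\|_6\lesssim1+yP(a)$. H\"older's inequality then gives $\|\max_{y\le i<2y}G_i\|_3\lesssim V/y$ for $y\ge x$. Summing over $y=x,2x,4x,\dots$ yields a bound of order $V/x\lesssim\varphi(x)$.

For the second claim, split $1\le i\le m$ into dyadic ranges. By the first claim, the norm is at most a constant times $\sum_{j\ge0:\,2^j\le m}2^j\varphi(2^j)\le2\Lambda(m)$.
\end{proof}

We next implement \eqref{eq:pooled}. Copying recent tokens with separate heads, detecting a context with ReLU units, and counting with an induction head are known devices \citep{Rajaraman2024,Zhou2026,Ergen2026}.

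\begin{lemma}\label{lem:tf}
There is a two-layer Transformer whose output at each position $l\le t\le k$ is a probability vector $\tilde q_t$ with $\tilde q_t\ge q_t/(1+1/n)$ coordinatewise. It has dimension $O(lV+\log S)$. The first layer has $l$ heads and $4V^l$ ReLU units, and the second has one head and $S$ ReLU units.
\end{lemma}

\begin{proof}
Embed tokens one-hot, with the start token at position $0$. Choose distinct codes $e_s\in\{-1,1\}^c$ with $c=\max\{1,\lceil\log_2S\rceil\}$, and write $W_s=N_s+V$.

In the first layer, head $i\in\{1,\dots,l\}$ uses the logit
\[
2A_1\one\{\text{the lag is }i\}+A_1\one\{\text{the key is the start token}\},\qquad A_1=\log(4lk).
\]
At position $t$ it puts weight at least $1-1/(4l)$ on position $\max\{t-i,0\}$. It copies the one-hot token to a block of its own, using the value zero for the start token.

To test whether a given word occupies lags $l-1,\dots,0$, add the $l$ corresponding coordinates. The sum $z$ is at least $l-1/4$ for a match and at most $l-3/4$ otherwise. So $2\relu(z-l+3/4)-2\relu(z-l+1/4)$ is the exact indicator of a match. Do the same for lags $l,\dots,1$. From these indicators the $FFN$ writes $e_{s'_t}$ and $\log W_{s'_t}$ at each position $t\ge l$. It also writes a key $\tilde e_t$, equal to $e_{s'_{t-1}}$ for $t>l$ and to zero otherwise.

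In the second layer, let $A_2=\log(nk)$. Position $t\ge l$ gives logit $A_2\langle e_{s'_t},\tilde e_j\rangle$ to each position $1\le j\le t$, and logit $A_2c+\log W_{s'_t}$ to the start token. These logits are bilinear in the stored coordinates. After subtracting $A_2c$, the unnormalized weight is $W_{s'_t}$ for the start token, $1$ for each $j>l$ with $s'_{j-1}=s'_t$, and at most $1/(nk)$ elsewhere.

With one-hot values, the head returns $(C_{t,a}+\epsilon_a)/Z$ for each token $a$, and $\lambda=W_{s'_t}/Z$ for the start token. Here $\epsilon_a\ge0$, $\sum_a\epsilon_a\le1/n$, and $Z=W_{s'_t}+\sum_a(C_{t,a}+\epsilon_a)$.

The unit $\relu(\lambda+\langle e_{s'_t},e_s\rangle-c)$ equals $\lambda$ if $s=s'_t$ and zero otherwise. Give it output weights $(1+N_{s,a})/W_s$. Coordinate $a$ then holds $(1+N_{s'_t,a}+C_{t,a}+\epsilon_a)/Z$, and the output projection reads these coordinates.
\end{proof}

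The first $FFN$ is large only because $g$ is arbitrary. Any layers that write the same codes can replace it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:tf}, the Transformer loses at most $1/n\le\varphi(n/S)$ more than the rule \eqref{eq:pooled}. It is therefore enough to analyze the rule. We have $K\overline{\mathcal E}=\sum_s\E\Delta_s$, where
\[
\Delta_s=\sum_{t=l}^k\one\{s'_t=s\}\log\frac{P_s(X'_{t+1})}{q_t(X'_{t+1})}.
\]
Fix $s$ as above and write $\Delta=\Delta_s$. Let $\E'$ denote expectation over the test sequence, with the training sequence and its streams fixed. We derive two bounds on $\E'\Delta$.

\paragraph{A bound for familiar states}
At state $s$, the rule is the Bayes mixture for $\theta\sim\mathrm{Dirichlet}(w(N))$. Let $c_a$ count the test visits to $s$ that are followed by $a$. Jensen's inequality gives
\[
\Delta\le\sum_ac_a\big(\log P(a)-\E_\theta\log\theta(a)\big).
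\]
By \eqref{eq:digamma},
\[
\E_\theta\log\theta(a)=\psi(w_a(N))-\psi(N+V)\ge\log\frac{w_a(N)}{N+V}-\frac1{w_a(N)}.
\]
A visit is determined before the next token is drawn, so $\E'c_a=P(a)\E M$. Hence
\begin{equation}\label{eq:fam}
\E'\Delta\le K\pi\,G_N .
\end{equation}
Let $\Delta_0$ be the part of $\Delta$ that comes from the first $\min\{M,N\}$ test visits. The same argument gives
\begin{equation}\label{eq:trunc}
\E'\Delta_0\le G_N\,\E'\min\{M,N\}\le\alpha(N)\,NG_N .
\end{equation}

\paragraph{A bound for unfamiliar states}
Let $Q$ be the mixture of i.i.d.\ laws under the uniform prior. It gives equal mass to each of the $\binom{i+V-1}{i}$ types of length $i$, and it is uniform within a type. So every word $y$ of length $i$ satisfies
\[
\log\frac{P^{\otimes i}(y)}{Q(y)}\le\log\binom{i+V-1}i=\sum_{j=1}^i\log\Big(1+\frac{V-1}j\Big)\le\Lambda(i).
\]
Let $L=\sup_{i\ge0}\log\big(Q(U_1,\dots,U_i)/P^{\otimes i}(U_1,\dots,U_i)\big)\ge0$. The ratio is a nonnegative supermartingale started at $1$. Thus $\Pp(L>x)\le e^{-x}$ and $\|L\|_3\lesssim1$. The rule \eqref{eq:pooled} is $Q$ conditioned on $U_1,\dots,U_N$. Applying the last display to these tokens followed by the $M$ test tokens gives $\Delta\le\Lambda(N+M)+L$.

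Since $\Delta=\Delta_0$ when $M\le N$, it follows that
\[
\Delta\le\Delta_0+\one\{M>N\}\big(\Lambda(2M)+L-\Delta_0\big).
\]
The inequalities $e^y\ge2y$ and $e^y\ge1+y$ give
\[
-\Delta_0\one\{M>N\}\le\big(e^{-\Delta_0}-1+\Delta_0\big)+\one\{M>N\}.
\]
Also $\E'e^{-\Delta_0}\le1$, because $e^{-\Delta_0}$ is a product of likelihood ratios taken at predictable times. Therefore
\[
\E'\Delta\le2\E'\Delta_0+\E'\big[\one\{M>N\}(1+L+\Lambda(2M))\big].
\]
We have $\E'\one\{M>N\}\le\alpha(N)$. By concavity, $\Lambda(2M)\le\Lambda(m)(1+2M/m)$ for every $m>0$. With \eqref{eq:trunc} we obtain
\begin{equation}\label{eq:unfam}
\E'\Delta\le\alpha(N)\big(2NG_N+1+L+\Lambda(m)\big)+2K\pi\frac{\Lambda(m)}m .
\end{equation}

\paragraph{Combining the bounds}
Set
\[
\kappa=\min\{K,\tau\},\qquad m=m_s=\kappa\min\Big\{1,\frac{n\pi}\tau\Big\},\qquad\zeta=\min\Big\{1,\frac\tau{n\pi}\Big\}.
\]
Since $K\tau/\kappa=\max\{K,\tau\}$, we have $K\pi\zeta\le\delta m$. Lemma~\ref{lem:tail} with $r=1$ gives $\Pp(N\le n\pi/10)\lesssim\zeta^2$. It follows that $\Pp(N\le m)\lesssim\zeta$, because either $\zeta\ge1/10$ or $m\le\tau<n\pi/10$.

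Let $\mathcal A$ be the event $\{N\le m\}$ if $m\ge1$, and the empty event otherwise. Outside $\mathcal A$ we use \eqref{eq:fam} and split according to whether $N>n\pi/10$. Lemma~\ref{lem:max} and the Cauchy--Schwarz inequality give
\[
\E[\Delta\one_{\mathcal A^c}]\lesssim K\pi\big(\varphi(n\pi/10)+\zeta\varphi(m)\big)\lesssim K\pi\varphi(n\pi)+\delta\Lambda(m).
\]
For $m<1$ this uses Lemma~\ref{lem:max} at $x=0$, where $\varphi(0)=\varphi(m)$.

On $\mathcal A$ we use \eqref{eq:unfam}. H\"older's inequality and Lemmas~\ref{lem:share} and~\ref{lem:max} give, for $m\ge1$,
\[
\E[\Delta\one_{\mathcal A}]\lesssim\|\alpha(N)\|_{3/2}\Big\|\max_{i\le m}iG_i+1+L+\Lambda(m)\Big\|_3+K\pi\zeta\frac{\Lambda(m)}m\lesssim\delta\Lambda(m).
\]

Summing over the states, with $m_s=0$ when $\pi_s=0$,
\[
\overline{\mathcal E}\lesssim\sum_s\pi_s\varphi(n\pi_s)+\frac\delta K\sum_s\Lambda(m_s).
\]
By concavity of the logarithm, the first sum is at most $\log(1+V\min\{1,S/n\})=\varphi(n/S)$. The average of the $m_s$ is at most $b$, so $\sum_s\Lambda(m_s)\le S\Lambda(b)$. Finally, $S\delta/K\le2u/\kappa=2\min\{1,u\}/b$.
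\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
For each of the $SV$ pairs $(s,a)$, write $\mu=\E N_{s,a}$ and $w=N_{s,a}+\tau$. By the chain rule, the difference to be bounded is at most the expected KL divergence from the joint law $\mu/n$ to the joint law $w/(n+SV\tau)$. Since $\sum(w-\mu)=SV\tau$, inequality \eqref{eq:chi} shows that $n$ times this divergence is
\[
\sum\mu\log\frac\mu w+n\log\Big(1+\frac{SV\tau}n\Big)\le\sum\frac{(\mu-w)^2}w .
\]
It remains to show that each term has expectation $O(\tau)$. The computation in \eqref{eq:var} with $r=2$ gives $\E(\mu-w)^2\lesssim\tau(\mu+\tau)$. If $\mu\le\tau$, divide by $w\ge\tau$. If $\mu>\tau$, the event $N_{s,a}>\mu/10$ contributes $O(\tau)$ in the same way. Its complement has probability $O(\tau^2/\mu^2)$ by Lemma~\ref{lem:tail}, and there the term is at most $\mu^2/\tau$.
\end{proof}

\subsection{Lower bound}

For a prior on distributions $\theta$ over $\mathcal V$, let $\beta(j)$ be the Bayes risk, in KL divergence, of estimating $\theta$ from $j$ i.i.d.\ draws. For real $t\ge0$, put $\underline\beta(t)=\min_{j\le t}\beta(j)$.

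\begin{lemma}\label{lem:bayes}
For every $x>0$ there is a prior with $\underline\beta(x)\gtrsim\varphi(x)$ and $\int_0^x\underline\beta(t)\,dt\gtrsim\Lambda(x)$.
\end{lemma}

\begin{proof}
Suppose the posterior is $\mathrm{Dirichlet}(w)$, and let $W=\sum_aw_a$. The best estimate is $w/W$, and
\[
\E[\theta(a)\log\theta(a)]=\frac{w_a}W\big(\psi(w_a+1)-\psi(W+1)\big).
\]
The posterior risk is therefore
\[
\frac1W\Big(\sum_a\chi(w_a)-\chi(W)\Big),\qquad\chi(w)=w\big(\psi(w+1)-\log w\big).
\]
By \eqref{eq:digamma}, $0\le\chi\le1/2$, and $\chi(w)\ge5/12$ for $w\ge1$. Also $\chi(w)\ge w(\log(1/w)-0.6)$.

Let $v=\max\{x,1\}$ and $y=\min\{x,V\}$. If $V\ge9v$, use the symmetric Dirichlet prior with parameter $v/V$. After $j\le x$ draws, at least $8V/9$ parameters are unchanged and $W\le2v$. Hence
\[
\beta(j)\ge\frac{\frac89v(\log(V/v)-0.6)-\frac12}{2v}\ge\frac15\log\frac Vv .
\]
If $V<9v$, use the uniform prior, which gives
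\[
\beta(j)\ge\frac{5V/12-1/2}{j+V}\ge\frac V{6(j+V)}.
\]
In both cases $\underline\beta(t)\gtrsim\varphi(\max\{t,y\})$ for $0\le t\le x$. Taking $t=x$ proves the first claim.

For $t\le y$ we have $\varphi(t)\le\varphi(y)+\log(y/t)$, and $\varphi(y)\ge\log2$. So $\Lambda(y)\le y\varphi(y)+y\lesssim y\varphi(y)$. Consequently
\[
\int_0^x\varphi(\max\{t,y\})\,dt=y\varphi(y)+\Lambda(x)-\Lambda(y)\gtrsim\Lambda(x).\qedhere
\]
\end{proof}

Hiding parameters in a rarely visited part of a chain is an idea used by \citet{Han2023} and \citet{ChenM2026}. Our source also alternates between two groups of states on the time scale of the window. This forces the predictor to learn the same parameters again and again.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h\ge1$ be the largest integer with $2^{h+1}+h+7\le S$, and let $F=6h+7$. Then $S/9\le2^h\le S$ and $l\ge2F$. Take $C_0=2^{15}$, and put $\tau_0=\tau/C_0\ge l$ and $\mu=\tau_0/F\ge2$.

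\paragraph{The sources}
A \emph{frame} is a word of length $F$ of the form
\[
1\,1\,0\;c_1\,0\;c_2\,0\cdots c_{3h+2}\,0 .
\]
The symbols $c_i$ are, in order, $h$ mode bits, $h$ header bits, one phase bit, $h$ data symbols, and a closing $1$. A source has parameters $h_0\in\{0,\dots,h\}$, an integer $T\ge2$, a rate $0<\omega\le1/\tau_0$, and $2^{h+1}$ distributions $\theta$ on $\mathcal V$. Write $d=2^{h-h_0}$.

From the context $0^l$, the source begins a frame with probability $\omega$ and otherwise emits $0$. After each frame it begins another with probability $1-1/\mu$. Otherwise it emits zeros until the context is $0^l$. A maximal string of consecutive frames is an \emph{episode}. Frames are filled as follows.
\begin{itemize}
\item The mode bits are $1^{h_0}0^{h-h_0}$.
\item The first $h_0$ header bits are the \emph{address}. They are uniform in the first frame of an episode and copied in later frames.
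\item The other header bits are an \emph{offset} $I\in\mathbb Z_d$, drawn uniformly and afresh in each frame.
\item The phase is $0$ in the first frame of an episode. In each later frame it changes with probability $1/T$.
\item The $j$th data symbol is drawn from the distribution $\theta$ indexed by the $h+1$ bits $(\text{address},\,I+j\bmod d,\,\text{phase})$.
\end{itemize}

The word $11$ occurs only at the start of a frame. The context therefore determines the position within the current frame, if there is one. (A final $1$ that lies in no frame with a visible marker is the start of a new frame.) Since $l\ge2F$, the context also contains the $F$ tokens before the current frame, which are either the previous frame or all zeros. The mode bits reveal $h_0$.

So a single state function $g$ serves all these sources. It has $2^{h+1}$ data states, $h$ states for the mode bits, and seven others: forced $0$, forced $1$, fair bit, phase after $0$, phase after $1$, end of frame, and $0^l$. Contexts that never occur are assigned arbitrarily.

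\paragraph{Mixing}
From any context of positive probability, the expected time to reach $0^l$ is at most $\mu F+l\le2\tau_0$. Let $t_0=\lceil4\tau_0\rceil\le5\tau_0$. The chain reaches $0^l$ by time $t_0$ with probability at least $1/2$. It then stays there until $t_0$ with probability at least $(1-1/\tau_0)^{5\tau_0}\ge4^{-5}$. Every row of the $t_0$-step kernel thus gives mass at least $2^{-11}$ to $0^l$. The distance to stationarity after $jt_0$ steps is at most $(1-2^{-11})^j$, so $\tmix\le2^{12}t_0\le\tau$.

Episodes and the gaps between them form a stationary alternating renewal process. An episode has mean length $\tau_0$. A gap has length $l-2$ plus a geometric variable of mean $1/\omega$. Episodes therefore begin at rate
\[
\nu=\frac1{\tau_0+l-2+1/\omega}\in[\omega/3,\omega].
\]
A given token is a data symbol with probability $\nu\mu h\asymp\omega\tau_0$.

\paragraph{Reduction to counting}
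Draw the distributions $\theta$ independently from a prior given by Lemma~\ref{lem:bayes}. The \emph{skeleton} of a sequence is everything except the values of its data symbols. Its law does not depend on $\theta$, and it determines all the states. Given the skeleton and $\theta$, the data symbols are independent.

Reveal the skeletons of the training and test sequences to the predictor. When the target $X'_{k+1}$ is a data symbol, let $J$ count the data symbols with the same state in the training set and the window. Given the skeletons, the Bayes excess loss is then at least $\beta(J)$. Other targets contribute a nonnegative KL divergence. Hence
\begin{equation}\label{eq:red}
\sup\mathcal E(q)\ge\E\big[\beta(J)\,\one\{\text{the target is a data symbol}\}\big].
\end{equation}
It suffices to obtain each term of $R(k)$ from some choice of parameters.

\paragraph{The first term}
Take $h_0=0$, $T=2$ and $\omega=1/\tau_0$. Then $d\ge S/9$, and the target is a data symbol with probability $\gtrsim1$. Condition on this event. Each observed data symbol in another frame shares the target's state with probability at most $1/d$, since the offsets are independent. At most $h/d$ earlier symbols of the target's own frame share it. So the conditional mean of $J$ is at most $(n+l+k+h)/d\le4n/d$, and $J\le8n/d$ with probability at least $1/2$. Using Lemma~\ref{lem:bayes} with $x=8n/d$ in \eqref{eq:red} gives $\sup\mathcal E(q)\gtrsim\varphi(n/S)$.

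\paragraph{The second term}
Let $2^{h_0}$ be the largest power of two not exceeding $\min\{2^h,n/\tau\}$. Set
\[
\omega=\frac{2^{h_0}}{16n},\qquad T=\Big\lceil\frac{\min\{k,\tau_0\}}F\Big\rceil,\qquad x=\frac{2Th}d ,
\]
and use the prior of Lemma~\ref{lem:bayes} for this $x$. Then $\omega\le1/\tau_0$, $T\ge2$, and
\[
\omega\tau_0\asymp\min\{1,u\},\qquad d\asymp\max\{1,u\},\qquad x\asymp b=\frac{\min\{k,\tau\}}{\max\{1,u\}} .
\]

A \emph{run} is a maximal string of frames in one episode with the same phase. Call a run \emph{good} if it has at least $T$ frames and either opens its episode or follows a run of at least $k$ tokens. Let $\Gamma$ be the expected number of good runs in an episode. We claim that $\Gamma\gtrsim\mu/T$.

If $k>\tau_0$, then $T=\lceil\mu\rceil$. The first run is good with probability $(1-1/\mu)^{T-1}(1-1/T)^{T-1}\ge1/(4e)$, which proves the claim.

If $k\le\tau_0$, then $TF\ge k$ and $T\le2\mu$. A good run starts at frame $i>T$ whenever the episode has at least $i+T-1$ frames, the phase changes at frame $i$, and it does not change at the $T-1$ frames on either side. Thus
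\[
\Gamma\ge\sum_{i>T}\frac{(1-1/\mu)^{i+T-2}}{e^2T}=\frac{\mu(1-1/\mu)^{2T-1}}{e^2T}\gtrsim\frac\mu T .
\]

For $0\le z<Th$, let $\Omega_z$ be the event that the target is the $(z+1)$th data symbol of a good run. These events are disjoint. By the renewal--reward theorem, each has probability
\[
\nu\Gamma\gtrsim\frac{\omega\tau_0}{FT}\gtrsim\frac{\min\{1,u\}}{Th}.
\]
The event $\Omega_z$ depends only on the starting time, length and phases of the current episode. Conditionally on it, addresses and offsets are still independent and uniform, and the earlier gaps are i.i.d.\ with their original law. There are three possible contributions to $J$.

\emph{Other episodes.} The expected number of episodes that meet the training set is at most $\nu(n+l+\tau_0)\le3\omega n$. If the $i$th previous test episode meets the window, then the last $i$ gaps sum to at most $k$. Each gap dominates a geometric variable of mean $1/\omega$, so the expected number of such episodes is at most $\omega k\le\omega n$. The probability that any of these episodes has the current address is at most $4\omega n2^{-h_0}=1/4$.

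\emph{Earlier runs of the current episode.} The preceding run, if there is one, has the other phase. All runs before it lie outside the window. These runs contribute nothing.

\emph{The current run.} If the target is the $j$th data symbol of its frame, at most $(j-1)/d$ earlier symbols in that frame share its state. Each data symbol in an earlier frame of the run does so with probability $1/d$. The contribution has mean at most $z/d$, so it exceeds $2z/d$ with probability at most $1/2$.

Therefore $\Pp(J\le2z/d\mid\Omega_z)\ge1/4$. Since $\underline\beta$ is nonincreasing, \eqref{eq:red} and Lemma~\ref{lem:bayes} give
\[
\sup\mathcal E(q)\gtrsim\frac{\min\{1,u\}}{Th}\sum_{z=0}^{Th-1}\underline\beta\Big(\frac{2z}d\Big)
\ge\frac{\min\{1,u\}}x\int_0^x\underline\beta(t)\,dt
\gtrsim\min\{1,u\}\frac{\Lambda(b)}b .
\]

\paragraph{Predictors that use only the current state}
The bound $\varphi(n/S)$ still applies. For the other term, keep the last choice of $h_0$, $T$ and $\omega$, and use the prior for $x=1$. With probability $\gtrsim\min\{1,u\}$, the target is a data symbol whose address belongs to no episode meeting the training set. Given such skeletons, the distribution of the target is independent of the training set, and hence of the forecast. The conditional excess loss is then at least $\beta(0)\gtrsim\log(1+V)$. This gives the second term of $R(1)$.
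\end{proof}

\end{document}
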